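# The Power of Shared Data for Parallel Program Synthesis

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An *inductive inference machine* (IIM) is an algorithm which reads the values of a function and conjectures programs for it [5, 9]. Smith [18] studied teams of IIMs, a team being successful when one of its members is. He showed that for every $n$ some class of functions has "critical mass" $n$, meaning that $n$ machines suffice for it and fewer do not. He also found the exact rate at which machines can be exchanged for errors. In passing he observed that the machines in his examples hardly interact. They split the input into interleaved subsequences, called *plies*, and each examines one ply. We ask how the size of a team depends on who may examine which ply.

The question can be put in terms of Smith's robots exploring a planet. Suppose the planet exhibits $k$ phenomena, and phenomenon $j$ by itself calls for a team of $n_j$ robots. A *crew* has one robot stationed at each phenomenon. Each robot must explain its own phenomenon, and may also read the measurements taken at the neighboring stations in a graph $G$. A crew has a correct theory of the planet when all its robots succeed. How many crews must be sent so that one of them finds a correct theory?

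Trying every combination of robots takes $n_1n_2\cdots n_k$ crews. The phenomena are unrelated, in that any combination of them may occur, so a neighbor's measurements might seem useless. In fact they can save an exponential factor. We prove that for every undirected graph $G$ the number of crews needed in the worst case is exactly

$$\sum_{A\text{ independent in }G}\ \prod_{j\in A}(n_j-1),$$

the independence polynomial of $G$. If each phenomenon calls for two robots, this is the number of independent sets. It is $2^k$ for isolated stations, a Fibonacci number for stations along a line, and $k+1$ when all data are shared.

For directed graphs the answer is the chromatic number of an explicit finite graph of words. We also determine the complete tradeoff with errors, of which Smith's tradeoff is the one-vertex case. Finally, for *every* choice of phenomena we determine the number of crews to within a factor depending only on $k$. Provided each phenomenon needs at least two robots, sharing data saves crews if and only if $G$ has a directed cycle.

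Pitt [15] and Pitt and Smith [16] determined the power of teams in which several members must succeed. Their technique of counting machines that have settled down is the starting point of Section 4. Daley [8] extended Smith's tradeoff to behaviorally correct inference. Kinber, Smith, Velauthapillai and Wiehagen [12] and Kummer and Stephan [13] studied learners which receive several functions and must identify a prescribed number of them. Charikar, Pabbaraju and Tewari [7] characterized the related notion of list identification of languages. In all this work each machine sees the whole input. The list size of a product of classes has been asked about for PAC learning [11]. We know of no earlier treatment of team size under partial views.

The closest combinatorial relative is index coding [3], where one broadcast must let each vertex of a graph recover its own message from those of its neighbors. The answers differ. For a pentagon with $n$ possibilities at each vertex, index coding needs at least $n^{5/2}$ different broadcasts [4], whereas $1+5(n-1)+5(n-1)^2$ crews suffice. Our machines exploit the *order* in which the teams at neighboring stations settle down.

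## 2. Background and Notation

$N$ denotes the natural numbers, and $\varphi_0,\varphi_1,\dots$ is an acceptable programming system. Classes of functions are nonempty sets of total recursive functions. We write $f[u]$ for $(f(0),\dots,f(u-1))$. Without loss of generality an IIM is a total recursive map from such sequences to programs.

An *anomaly* of program $p$ for $f$ is an argument at which $\varphi_p$ is undefined or differs from $f$. We say $p$ *errs* at $x$ if $\varphi_p(x)$ is defined and differs from $f(x)$. "At most $*$" means finitely many.

**DEFINITION 2.1** [6]. Let $a\in N\cup\{*\}$. A sequence of programs *$EX^a$ identifies* $f$ if it converges to a program with at most $a$ anomalies for $f$. It *$BC^a$ identifies* $f$ if all but finitely many of its terms have at most $a$ anomalies. An IIM $M$ identifies $f$ if the sequence $M(f[u])$ does. The superscript $0$ is omitted.

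Unless stated otherwise, $I$ denotes $BC$ or one of the criteria $EX^a$, $a\in N\cup\{*\}$.

**DEFINITION 2.2** [18]. $S\in C(n,I)$ if there are $n$ IIMs such that each $f\in S$ is $I$ identified by one of them. The least such $n$ is denoted $\mathrm{cm}_I(S)$.

**THEOREM 2.1** [18]. *For $n,r\ge1$ and $a,c\in N$, $C(n,EX^a)\subseteq C(r,EX^c)$ iff $r\ge n(1+\lfloor a/(c+1)\rfloor)$.*

We use only the "if" direction. The other direction will come out as a special case.

Let $G$ be a directed graph without loops on $P=\{1,\dots,k\}$. We say $j$ *reads* $i$ if there is an edge from $j$ to $i$. Let $V_j$ consist of $j$ and the vertices it reads. A set of vertices is *acyclic* if it contains no directed cycle. We call $G$ *undirected* if reading is symmetric. In that case each edge is a cycle of length two, so the acyclic sets are the independent sets.

**DEFINITION 2.3.** A *crew* is a tuple $(M_1,\dots,M_k)$ of total recursive maps. On input $(f_1,\dots,f_k)$, the conjecture of $M_j$ at time $u$ is a program computed from $(f_i[u])_{i\in V_j}$. The crew *$I$ identifies* the input if, for every $j$, the conjectures of $M_j$ $I$ identify $f_j$.

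**DEFINITION 2.4.** $\mathrm{cm}^G_I(S_1,\dots,S_k)$ is the least number of crews such that every tuple in $S_1\times\dots\times S_k$ is $I$ identified by one of them.

One may regard $f_1,\dots,f_k$ as the plies of a single function, with anomalies counted separately on each ply. For complete $G$ and $I\in\{EX,EX^*,BC\}$, a crew is then just an IIM.

We need two forms of Ramsey's theorem [10]. For all $r,d,y$, every $r$-coloring of the $d$-element subsets of a large enough finite set is constant on the $d$-element subsets of some set of size $y$. In the *product form*, every $r$-coloring of a product of $k$ large enough finite sets is constant on a product of subsets of size $y$. By iteration, each form applies to any fixed number of colorings at once.

## 3. Relationships between Words and Independent Sets

In this section we study the finite problem to which our question reduces. Informally, a word is revealed letter by letter, and vertex $j$ sees only the letters in $V_j$. It must recognize a moment after which no further $j$ will come. The end of the word is not announced, but all vertices receive one common piece of advice.

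For a word $w$ over $P$, let $\#_jw$ be the number of occurrences of $j$. The *view* $w|_j$ is obtained by deleting the letters outside $V_j$.

**DEFINITION 3.1.** Let $\mathbf m=(m_1,\dots,m_k)\in N^k$. The vertices of the graph $W_G(\mathbf m)$ are the words $w$ with $\#_jw\le m_j$ for all $j$. Words $w,w'$ *conflict at $j$* if one of $w|_j$, $w'|_j$ is a prefix of the other and $\#_jw\ne\#_jw'$. They are adjacent if they conflict at some $j$. The chromatic number of $W_G(\mathbf m)$ is denoted $\chi_G(\mathbf m)$.

**DEFINITION 3.2.** $Z_G(\mathbf m)=\sum_{A\text{ acyclic}}\prod_{j\in A}m_j$, where the empty set contributes $1$.

**THEOREM 3.1.** *For every $G$ and $\mathbf m$, $\chi_G(\mathbf m)\le Z_G(\mathbf m)$.*

*Proof.* Given $w$, consider the letters occurring in it in order of their last occurrences, from right to left. Starting from $A=\emptyset$, add $j$ to $A$ unless $j$ reads a letter already in $A$. Within $A$, a letter reads only letters added later, so $A$ is acyclic. Color $w$ by $A$ together with the numbers $\#_jw$ for $j\in A$. At most $Z_G(\mathbf m)$ colors are used.

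Suppose $w$ and $w'$ have the same color, $w|_j$ is a prefix of $w'|_j$, and $\#_jw<\#_jw'$. Then $j\notin A$, although $j$ occurs in $w'$. Hence $j$ reads some $i\in A$ which occurs in $w'$ after the last $j$. The last $j$ of $w'|_j$ lies beyond the prefix $w|_j$, and therefore so does this $i$. Thus $\#_iw<\#_iw'$, contradicting the equality of the colors. ∎

**THEOREM 3.2.** *If $G$ is undirected, then $\chi_G(\mathbf m)=Z_G(\mathbf m)$.*

*Proof.* We find a clique of size $Z_G(\mathbf m)$ by induction on $\sum m_j$. For $\mathbf m=\mathbf 0$ take the empty word.

Otherwise choose $j$ with $m_j>0$. Obtain $\mathbf m'$ from $\mathbf m$ by setting the coordinates in $V_j$ to zero, and $\mathbf m''$ by subtracting one from $m_j$. The independent sets containing $j$ are the sets $\{j\}\cup A$ with $A$ independent and disjoint from $V_j$. Hence

$$Z_G(\mathbf m)=Z_G(\mathbf m')+Z_G(\mathbf m'').$$

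Let $Q'$ and $Q''$ be the cliques for $\mathbf m'$ and $\mathbf m''$. Prefixing the same letter to two words preserves conflicts, so $\{jw\mid w\in Q''\}$ is a clique. Each of its words conflicts at $j$ with each word of $Q'$, since the latter have empty view at $j$. The union of the two cliques is as required. ∎

*Remark.* Equality can fail for directed graphs. For the directed cycle of length four and $\mathbf m=(1,1,1,1)$ we have $Z_G=15$. Color each word of length at most three by its set of letters, and each word of length four by the set of its last three letters. Then identify the colors $\{1,3\}$ and $\{2,4\}$. If two words of one color differ in their number of $j$'s, their views at $j$ begin with different letters. So $\chi_G\le14$.

## 4. Trading Shared Data for Machines

In this section we turn a coloring of $W_G(\mathbf m)$ into a team with one crew for each color. Section 5 shows that no smaller team will do in general.

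**DEFINITION 4.1.** For $I=EX^a$, an IIM $M$ has *settled on $f$ by $t$* if $M(f[u])=M(f[t])$ for all $u\ge t$ and this program errs at no $x\ge t$. For $I=BC$, it has settled by $t$ if no program $M(f[u])$ with $u\ge t$ errs anywhere.

A machine which has settled by $t$ has settled by every later time. A machine which identifies $f$ eventually settles. If $M$ has not settled by $t$, a finite computation from finitely much of $f$ reveals this.

For $t\le u$, say that at time $u$ the machine *appears settled by $t$* if $t=u$, or if $u$ steps of search using $f[u]$ reveal nothing to the contrary. For each fixed $t$, the appearance is correct for all large $u$.

Let $J$ be a finite set of IIMs and $t\le u$. The program $\mathrm{amal}(J,t,u)$ outputs $f(x)$ from a table if $x<t$. If $x\ge t$, it runs the programs $M(f[u])$, $M\in J$, in parallel on $x$ and outputs the first value found. Its index is computed from $f[t]$ and the list of these programs.

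**LEMMA 4.1.** *Suppose every member of $J$ has settled on $f$ by $t$, and some member $I$ identifies $f$. Then the sequence $\mathrm{amal}(J,t,u)$, $u\ge t$, $I$ identifies $f$.*

*Proof.* None of these programs errs. Each is defined wherever the corresponding conjecture of the successful member is defined. For $I=EX^a$ the sequence is constant. ∎

**THEOREM 4.2.** *If $S_j\in C(m_j+1,I)$ for each $j$, then $\mathrm{cm}^G_I(S_1,\dots,S_k)\le\chi_G(\mathbf m)$.*

*Proof.* Fix a team $T_j$ of $m_j+1$ IIMs for each $S_j$, and a proper coloring of $W_G(\mathbf m)$. Let the input be $(f_1,\dots,f_k)\in\prod S_j$.

For $0\le i\le m_j$, let $\theta_{j,i}$ be the least $t$ by which at least $i+1$ members of $T_j$ have settled on $f_j$, or $\infty$ if there is none. Note that $\theta_{j,0}$ is finite. List in lexicographic order the triples $(\theta_{j,i},j,i)$ with $i\ge1$ and $\theta_{j,i}<\infty$. Their middle coordinates form a word $w$ of $W_G(\mathbf m)$. Exactly $\#_jw+1$ members of $T_j$ ever settle on $f_j$.

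Define $\theta^u_{j,i}\le u$ like $\theta_{j,i}$, using appearances at time $u$. It is computable from $f_j[u]$, and it tends to $\theta_{j,i}$, whether that is finite or infinite. For each color $z$ we define a crew.

*Begin member $j$ of crew $z$, at time $u$.*

1. List in lexicographic order the triples $(\theta^u_{l,i},l,i)$ with $l\in V_j$ and $1\le i\le m_l$. Let $v_u$ be the word of middle coordinates.
2. Let $v$ be the shortest prefix of $v_u$ which is the view at $j$ of some word of color $z$. If there is none, let $v$ be empty.
3. Put $i=\#_jv$ and $t=\theta^u_{j,i}$. Let $J$ consist of the members of $T_j$ which appear settled by $t$. Output $\mathrm{amal}(J,t,u)$, formed for $f_j$.

*End member $j$.*

Let $z$ be the color of $w$, and fix $j$. For all large $u$, $w|_j$ is a prefix of $v_u$. So from some time on, $v$ is a fixed prefix of $w|_j$, and $v=w'|_j$ for some $w'$ of color $z$. Since $w'$ and $w$ do not conflict, $\#_jv=\#_jw$.

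Hence $t$ converges to a time by which $\#_jw+1$ members of $T_j$ have settled, and $J$ converges to the set of all members which ever settle. This set includes a machine which identifies $f_j$. By Lemma 4.1, member $j$ of crew $z$ succeeds. ∎

## 5. Tradeoffs between Shared Data, Anomalies and Number of Machines

In this section we prove the matching lower bound. We first define the hard classes, then solve a finite game, and then use the winning strategy to direct a diagonalization. Finite games have been used to separate inference criteria in [2, 13].

For each $b\in\{1,2,\dots,\infty\}$, fix a recursive partition of $N-\{0\}$ into infinitely many *blocks* of $b$ elements each.

**DEFINITION 5.1.** $H(m,b)$ is the class of total $f$ for which there is a union $U$ of at most $m$ blocks such that $\varphi_{f(0)}$ is undefined on $U$, $\varphi_{f(0)}$ equals $f$ off $U$, and $f$ is zero on $U$.

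**LEMMA 5.1.** *$H(m,b)\in C(m+1,EX)$. If $b$ is finite and $n,q\ge1$, then $H(nq-1,b)\in C(n,EX^{(q-1)b})$.*

*Proof.* Let $L_i$ find in the limit, if they exist, the first $i$ blocks at whose least elements program $f(0)$ diverges. It conjectures $f(0)$ patched with zeros on these blocks. If $U$ has $d\ge i$ blocks, then $L_i$ converges to a program which is correct except on $d-i$ blocks. Use $L_0,\dots,L_m$ for the first assertion and $L_0,L_q,\dots,L_{(n-1)q}$ for the second. ∎

The game has parameters $G$, $\mathbf m$, $r$, and disjoint finite nonempty sets $\Gamma_1,\dots,\Gamma_k$ of *candidates*. A *selection* is a tuple $\boldsymbol\gamma\in\prod\Gamma_j$.

In each turn the Challenger *marks* a possibly empty set of candidates and then names a selection. A candidate in $\Gamma_j$ may be marked at most $m_j$ times in a play. The Defender answers with some $z\in\{1,\dots,r\}$.

The answer $z$ is *barred* for $\boldsymbol\gamma$ if, for some $j$, it was given earlier to a selection agreeing with $\boldsymbol\gamma$ on $V_j$, and $\gamma_j$ has been marked since that answer. The Defender must give an unbarred answer, and loses if there is none.

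The next proof uses Ramsey's theorem to make the answers depend only on the order of events, as Naor and Stockmeyer [14] did for local algorithms.

**LEMMA 5.2.** *If $r<\chi_G(\mathbf m)$, then for suitable candidate sets the Challenger has a strategy which wins within a bounded number of turns.*

*Proof.* Put $\ell=\sum m_j$. Choose $\rho$ so large that the following holds. If for each word $w$ of $W_G(\mathbf m)$ the $(|w|+1)$-element subsets of $\{1,\dots,\rho\}$ are $r$-colored, then some set of size $2\ell+2$ is homogeneous for all these colorings.

The Challenger plays $\rho$ rounds. The *history* of a candidate is the set of rounds in which it has been marked. After round $t$, for each $j$ and each $E\subseteq\{1,\dots,t\}$ with $|E|\le m_j$, she retains a *cell* $D^t_j(E)$ of $\nu_t$ candidates from $\Gamma_j$ with history $E$. Initially $D^0_j(\emptyset)=\Gamma_j$.

She begins round $t$ by marking half of each cell $D^{t-1}_j(E)$ with $|E|<m_j$. For each permitted history, the old cells now supply at least $\nu_{t-1}/2$ candidates. She then names all selections in succession, with no further marks.

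Next she applies the product form of Ramsey's theorem once for each tuple $\mathbf E=(E_1,\dots,E_k)$ of histories. This shrinks the supplies to cells of size $\nu_t$ such that all selections from $\prod_j D^t_j(E_j)$ received the same answer $z_t(\mathbf E)$ in this round. The sizes are fixed beforehand in the order $\nu_\rho=1,\nu_{\rho-1},\dots,\nu_0$, with each $\nu_{t-1}$ even and large enough for this step.

Suppose the Defender survives all the rounds. We claim that for $t<t'$ and any $j$,

$$\text{if } E'_i\cap\{1,\dots,t\}=E_i\text{ for all }i\in V_j\text{ and }E'_j\ne E_j,\text{ then } z_t(\mathbf E)\ne z_{t'}(\mathbf E').\tag{1}$$

Indeed, take $\boldsymbol\gamma'\in\prod_i D^{t'}_i(E'_i)$. For $i\in V_j$ we have $\gamma'_i\in D^t_i(E_i)$. So some selection agreeing with $\boldsymbol\gamma'$ on $V_j$ was answered by $z_t(\mathbf E)$ in round $t$. The candidate $\gamma'_j$ was marked at the start of one of the rounds $t+1,\dots,t'$. Thus $z_t(\mathbf E)$ is barred for $\boldsymbol\gamma'$ in round $t'$, which proves (1).

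For a word $w=w_1\cdots w_d$ and rounds $t_1<\dots<t_d<t$, put $E_i=\{t_p\mid w_p=i\}$ and color the set $\{t_1,\dots,t_d,t\}$ by $z_t(\mathbf E)$. By the choice of $\rho$, there is a set $Y$ of $2\ell+2$ rounds within which this color depends only on $w$. Call it $z(w)$.

Suppose $w|_j$ is a prefix of $w'|_j$ and $\#_jw<\#_jw'$. Write $w'=xy$ with $x|_j=w|_j$, so that $y$ contains $j$. Assign rounds from $Y$ to the positions of $w$ and of $x$, increasing along each word, so that corresponding letters of the common view receive the same round. The first $|w|+|x|$ elements of $Y$ suffice. Let $t$ be the next element of $Y$, assign the following $|y|$ elements to $y$, and let $t'$ be the next.

The resulting histories satisfy the hypothesis of (1), so $z(w)\ne z(w')$. Thus $W_G(\mathbf m)$ is properly colored with $r$ colors, a contradiction. ∎

**THEOREM 5.3.** *Suppose either that $I=EX^c$ with $c\in N$ and $b>c$, or that $b=\infty$ and $I$ is $EX^*$ or $BC^c$ with $c\in N$. Then*

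$$\mathrm{cm}^G_I(H(m_1,b),\dots,H(m_k,b))\ge\chi_G(\mathbf m).$$

*Proof.* Let $r<\chi_G(\mathbf m)$ and let $(M_{z,1},\dots,M_{z,k})$, $1\le z\le r$, be crews. Fix candidates and a strategy from Lemma 5.2. These are finite objects. By the multiple recursion theorem we construct a program $e_\gamma$ for each candidate $\gamma$, using all these indices in the construction.

The construction maintains a *table* of total functions $f_\gamma$, one for each candidate. Initially $f_\gamma(0)=e_\gamma$ and all other entries are $0$.

It also maintains a complete play of the game which follows the strategy. The last turn of this play has no answer. Each answer carries a number, its *date*. Each mark carries an *open block*, which belongs to the marked candidate.

To *complete* a partial play, continue the strategy against the least unbarred answers until the Defender loses. In the order of play, give each new answer a fresh date and each new mark a fresh block. *Fresh* means lying wholly above the current stage number, all earlier dates, the least elements of all earlier blocks, and all times and arguments involved in evidence already acted upon. We start by completing the empty play.

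Suppose turn $i$ has selection $\boldsymbol\gamma$ and answer $z$ with date $d$. *Evidence against turn $i$* consists of:

- a finite, possibly empty, set of changes of table entries from $0$ to $1$, each lying in a block opened for the candidate concerned at a turn later than $i$;
- a vertex $j$ and a time $u\ge d$;
- finite computations verifying the condition below for the changed table.

Let $p_u$ be the conjecture of $M_{z,j}$ at time $u$ on $(f_{\gamma_1},\dots,f_{\gamma_k})$. For the $EX$ criteria, the condition is that $p_u\ne p_{u+1}$ or that $p_u$ errs for $f_{\gamma_j}$ at some $x\ge d$. For $BC^c$, it is that $p_u$ errs for $f_{\gamma_j}$ at $c+1$ arguments. Given the current table and play, it is decidable whether a number codes such evidence.

*Begin stage $s$.*

1. If there is evidence with code at most $s$, take the earliest turn $i$ against which there is such evidence, and *attack* it as follows. Make the changes in the least such evidence. Delete all later turns and close their blocks. Replace the answer at turn $i$ by the next unbarred answer in cyclic order, possibly the same one, and give it a fresh date. Complete the play.
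2. For each $\gamma$, define $\varphi_{e_\gamma}(x)=f_\gamma(x)$ for every $x\le s$ which is in no open block of $\gamma$.

*End stage $s$.*

Each entry changes at most once, so the table has a limit. From now on $f_\gamma$ denotes the limit. An argument at which $\varphi_{e_\gamma}$ has been defined is never again in an open block of $\gamma$. Hence $\varphi_{e_\gamma}\subseteq f_\gamma$.

Let $i$ be the earliest turn attacked infinitely often. If there is none, then there are only finitely many attacks, because plays have bounded length. In that case let $i$ be the last turn of the final play.

After some stage $s_0$, the turns before $i$ never change, nor do the marks, blocks and selection $\boldsymbol\gamma$ of turn $i$. Call the blocks of these turns *permanent*. Every other block that is opened is eventually closed.

The table is zero on a block when the block is opened, and any change inside the block closes it. Hence $\varphi_{e_\gamma}$ is undefined exactly on the permanent blocks of $\gamma$, and $f_\gamma$ is zero there. So $f_\gamma\in H(m_j,b)$ for all $\gamma\in\Gamma_j$. We show that no crew $z$ identifies $(f_{\gamma_1},\dots,f_{\gamma_k})$.

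*Case (1).* $z$ is not barred at turn $i$. Then turn $i$ has an answer, so it is attacked infinitely often. Because answers are replaced cyclically, it is attacked infinitely often while its answer is $z$, with dates tending to infinity.

After such an attack past stage $s_0$, the table changes only in blocks opened subsequently. These are fresh, so the condition verified by the evidence holds for the limit table. Some vertex $j$ occurs in infinitely many of these pieces of evidence.

For the $EX$ criteria, either $M_{z,j}$ changes its mind infinitely often or its final program errs at arbitrarily large arguments. For $BC^c$, infinitely many of its conjectures have more than $c$ anomalies. So crew $z$ fails.

*Case (2).* $z$ is barred at turn $i$. Then for some $j$ there is a turn $h<i$ with answer $z$ whose selection agrees with $\boldsymbol\gamma$ on $V_j$, and $\gamma_j$ has a permanent block $B$ belonging to a turn later than $h$. The block $B$ lies above the date $d$ of turn $h$. The machine $M_{z,j}$ receives the same input under both selections. Let $p_0,p_1,\dots$ be its conjectures on the limit table, and suppose they identify $f_{\gamma_j}$. We find evidence against turn $h$.

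For the $EX$ criteria, if $p_u\ne p_{u+1}$ for some $u\ge d$, this is evidence with no changes. Otherwise $p_d$ is the final program. It has fewer anomalies than $B$ has elements, so it outputs $0$ at some $x\in B$. Changing $f_{\gamma_j}(x)$ to $1$ leaves the conjecture at time $d$ unaltered and makes it err at $x$.

For $BC^c$, choose $u\ge d$ such that $p_u$ has at most $c$ anomalies. Since $B$ is infinite, $p_u$ outputs $0$ at $c+1$ elements of $B$ above $u$. Changing these entries to $1$ gives evidence.

In either case the evidence depends on finitely many entries of the limit table, so it is valid at all large stages. It therefore causes an attack on a turn before $i$ after stage $s_0$, a contradiction. So crew $z$ fails. ∎

We can now give the complete characterizations.

**THEOREM 5.4.** *Let $I$ be $BC$ or $EX^a$, $a\in N\cup\{*\}$, and let $n_1,\dots,n_k\ge1$. The maximum of $\mathrm{cm}^G_I(S_1,\dots,S_k)$ over all $S_j\in C(n_j,I)$ is $\chi_G(n_1-1,\dots,n_k-1)$. For undirected $G$ it equals*

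$$\sum_{A\text{ independent}}\ \prod_{j\in A}(n_j-1).$$

*Proof.* Theorem 4.2 gives the upper bound. By Lemma 5.1 and Theorem 5.3, the classes $H(n_j-1,\infty)$ attain it. Theorem 3.2 gives the formula. ∎

**THEOREM 5.5.** *Let $n_j\ge1$ and $a_j,c\in N$, and put $m_j=n_j(1+\lfloor a_j/(c+1)\rfloor)-1$. Then $\mathrm{cm}^G_{EX^c}(S_1,\dots,S_k)\le r$ for all $S_j\in C(n_j,EX^{a_j})$ iff $r\ge\chi_G(\mathbf m)$. For undirected $G$ the condition is $r\ge Z_G(\mathbf m)$.*

*Proof.* ($\Leftarrow$) By Theorem 2.1, $S_j\in C(m_j+1,EX^c)$. Apply Theorem 4.2.

($\Rightarrow$) By Lemma 5.1 with $q=1+\lfloor a_j/(c+1)\rfloor$, we have $H(m_j,c+1)\in C(n_j,EX^{a_j})$. Apply Theorem 5.3.

The last assertion follows from Theorem 3.2. ∎

For $k=1$ this is Smith's formula. Two other special cases are worth stating.

**COROLLARY 5.6.** *If $S_j\in C(n_j,EX)$ for each $j$, then the functions whose $k$ plies lie in $S_1,\dots,S_k$ respectively are $EX$ identified by an ordinary team of $1+\sum_j(n_j-1)$ IIMs. In general no smaller team suffices.*

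*Proof.* Take $G$ complete in Theorem 5.4. ∎

**COROLLARY 5.7.** *For undirected $G$ and $n_1=\dots=n_k=2$, the worst-case number of crews is the number of independent sets of $G$. Computing it from $G$ is #P-complete.*

*Proof.* Apply Theorem 5.4 and the #P-completeness of counting independent sets [17]. ∎

## 6. Comparison of Arbitrary Classes with the Worst Case

In this section we show that no choice of classes is much easier than the worst one with the same critical masses. We need the following result of Pitt and Smith [15, 16], whose proof is short in the present notation.

**LEMMA 6.1.** *If each $f\in S$ is $I$ identified by at least $h\ge1$ of $r$ given IIMs, then $S\in C(\lfloor r/h\rfloor,I)$.*

*Proof.* For $1\le i\le\lfloor r/h\rfloor$, machine $i$ seeks in the limit the least $t$ by which at least $ih$ of the given IIMs have settled. It outputs the amalgams of those settled by $t$. Suppose exactly $g$ of them ever settle on $f$. Machine $\lfloor g/h\rfloor$ omits fewer than $h$ of these, so it includes a successful one. Apply Lemma 4.1. ∎

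The lower bound below is the counterpart of the acyclic subgraph bound for index coding [3].

**THEOREM 6.2.** *Let $S_1,\dots,S_k$ be any classes with $\mathrm{cm}_I(S_j)=n_j$. Then*

$$\max_{A\text{ acyclic}}\prod_{j\in A}n_j\ \le\ \mathrm{cm}^G_I(S_1,\dots,S_k)\ \le\sum_{A\text{ acyclic}}\prod_{j\in A}(n_j-1).$$

*The two bounds differ by a factor of at most $2^k$.*

*Proof.* The upper bound follows from Theorems 3.1 and 4.2. It has at most $2^k$ terms, none exceeding the lower bound.

For the lower bound we prove the following by induction on the size of an acyclic set $A$. Fix any $f_l\in S_l$ for $l\notin A$. If $r$ crews suffice for all tuples of $\prod S_j$ with these fixed coordinates, then $r\ge\prod_{j\in A}n_j$.

This is clear for empty $A$. Otherwise choose $v\in A$ which reads no member of $A$, and put $h=\prod_{j\in A-\{v\}}n_j$. With the fixed recursive functions built in, member $v$ of each crew is an ordinary IIM.

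For each $f\in S_v$, the crews whose member $v$ identifies $f$ must suffice for all the tuples under consideration with $f_v=f$. By the induction hypothesis there are at least $h$ such crews. Lemma 6.1 gives $n_v\le r/h$. ∎

**COROLLARY 6.3.** *Suppose $\mathrm{cm}_I(S_j)=n_j\ge2$ for all $j$. Then $\mathrm{cm}^G_I(S_1,\dots,S_k)<n_1\cdots n_k$ iff $G$ has a directed cycle.*

*Proof.* If $P$ is acyclic, the lower bound is $n_1\cdots n_k$. Otherwise the upper bound omits a positive term from the expansion $n_1\cdots n_k=\sum_{A\subseteq P}\prod_{j\in A}(n_j-1)$. ∎

Let $\alpha$ be the largest size of an acyclic set of $G$. If every critical mass is $n$, the number of crews lies between $n^\alpha$ and $2^kn^\alpha$, whatever the classes are. Theorem 5.4 gives the exact maximum. The minimum can be exactly $n^\alpha$.

**THEOREM 6.4.** *For each prime $n\ge k$ there are classes with $\mathrm{cm}_I(S_j)=n$ for all $j$ and $\mathrm{cm}^G_I(S_1,\dots,S_k)=n^\alpha$.*

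*Proof.* List all pairs $(j_i,T_i)$, $i\in N$, consisting of a vertex and a team of $n-1$ IIMs. Choose recursive functions $g_0,g_1,\dots$ in turn. Let $g_i(0)$ code a list of programs for $g_0,\dots,g_{i-1}$, so that it also determines $i$. Choose the *tail* $\lambda x[g_i(x+1)]$ in $H(n-1,\infty)$ so that no member of $T_i$ identifies $g_i$. This is possible by Theorem 5.3 with one vertex.

Put $S_j=\{g_i\mid j_i=j\}$. No team of $n-1$ machines suffices for $S_j$. The machines $L_0,\dots,L_{n-1}$ of Lemma 5.1, applied to the tail, yield a team which does. So $\mathrm{cm}_I(S_j)=n$.

Take one crew for each polynomial $\pi$ of degree less than $\alpha$ over the integers modulo $n$. If member $j$ reads a function with a larger subscript than its own, it copies a correct program from that function's first value. Otherwise it applies $L_{\pi(j)}$ to the tail of its own function and restores the first value.

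On any input the subscripts are distinct. They decrease along the edges between vertices of the second kind, so these vertices form an acyclic set, and there are at most $\alpha$ of them. By interpolation, some $\pi$ selects a successful machine at each of them. Thus $n^\alpha$ crews suffice, and by Theorem 6.2 no fewer do. ∎

## 7. Conclusions

We have determined how the size of a team depends on which plies its machines may examine. The worst case is the chromatic number of a finite graph of words (Theorem 5.4). This graph plays the role that the confusion graph plays in index coding [1]. When sharing is mutual, its chromatic number is the independence polynomial of the sharing graph. Anomalies enter by substituting Smith's tradeoff into each variable (Theorem 5.5). For arbitrary classes, the number of crews is governed to within a factor $2^k$ by the acyclic sets of vertices (Theorem 6.2).

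Two questions remain. For directed graphs $\chi_G$ is computable, but we have no closed formula for it. For $BC^a$ with $0<a<*$ the lower bound of Theorem 5.3 holds, but amalgamation can accumulate the errors of different machines, and we have not determined the worst case.
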